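\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\real}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\parder}[2]{\frac{\partial {#1}}{\partial {#2}}}
\renewcommand{\qedsymbol}{$\blacksquare$}

\begin{document}

\begin{center}
\textbf{\Large Entropy and Patchy Solutions of the\\ Francis--Byrnes--Isidori Equations\\[3pt] with Hyperbolic Zero Dynamics}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
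\end{center}

\begin{abstract}
We construct piecewise polynomial (patchy) approximations to the solution of the Francis--Byrnes--Isidori equations for a smooth exosystem of any dimension, on a compact invariant set over which the zero dynamics are hyperbolic. Let $H$ be the topological entropy of the exosystem and $a_\pm$ the rates of hyperbolicity. For every $\delta>0$, uniform error $\eps$ is reached with $\eps^{-H(1/a_-+1/a_+)-\delta}$ patches and a degree independent of $\eps$, although the solution need not be differentiable. For every exosystem there are a linear plant, possibly with several inputs, and a $C^\infty$ reference map for which the exponent $H(1/a_-+1/a_+)$ cannot be lowered, whatever the shape of the patches. Thus convergence of arbitrarily high order, known for two-dimensional analytic exosystems, holds for all smooth hyperbolic problems exactly when $H=0$.
\end{abstract}

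\section{Introduction}\label{sec:intro}
Let a plant and an \textit{exosystem} be given by
\begin{equation}\label{eqn:sys}
\begin{aligned}
\dot x&=f(x)+g(x)u\\
\dot w&=s(w)\\
y&=h(x)+p(w),
\end{aligned}
\end{equation}
with state $x$, control $u$, tracking error $y$ and exogenous signal $w\in\real^q$. All maps are $C^\infty$, and $f,s,h,p$ vanish at the origin. The regulator problem asks for a feedback that stabilizes the unforced plant exponentially and drives $y$ to zero from all small initial conditions. Suppose that the linearized plant is stabilizable and the exosystem is neutrally stable (Remark~\ref{rem:neutral}). Isidori and Byrnes \cite{IB}, extending work of Francis \cite{Fr}, proved that such a feedback exists precisely when the Francis--Byrnes--Isidori (FBI) equations
\begin{equation}\label{eqn:fbi}
\parder{\pi}{w}(w)s(w)=f(\pi(w))+g(\pi(w))\kappa(w),\qquad h(\pi(w))+p(w)=0
\end{equation}
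have a local solution $(\pi,\kappa)$ vanishing at $w=0$. When the zero dynamics are hyperbolic, solving \eqref{eqn:fbi} amounts to finding a center manifold.

Taylor approximations of the solution were developed by Huang and Rugh \cite{HR} and Krener \cite{Kr}. They are accurate as $w\to0$, but need not converge on a fixed domain. Aguilar and Krener \cite{AK} obtained convergence on a fixed domain by combining the patchy method of \cite{NK} with Aulbach's theorem on analytic center manifolds \cite{Au}.

\begin{theorem}[Aguilar--Krener]\label{thm:AK}
Let \eqref{eqn:sys} be a real analytic SISO system with a well-defined relative degree and hyperbolic zero dynamics. Let the exosystem be neutrally stable, with $q=2$ and non-zero eigenvalues. Divide a small invariant neighborhood of $w=0$ into $M$ regions along periodic orbits with equally spaced initial radii, and replace the solution on each region by its radial Taylor polynomial of degree $N$. These approximations converge uniformly as $M\to\infty$.
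\end{theorem}

Their proof gives the error $O(M^{-N-1})$, so any order of convergence is available at a fixed degree. It uses periodic orbits to bound the patches, a bound on $N+1$ derivatives of the solution, and exact Taylor coefficients along each bounding orbit. For $q>2$ the orbits are generally not periodic. Moreover, the smoothness that invariant manifold theory guarantees on a given domain is limited by the rate at which exosystem orbits separate \cite{HPS}.

Existence and uniqueness for periodic exosystems of higher dimension were proved by Aguilar \cite{Ag}, and Park et al.\ \cite{Pa} treat local solutions of finite smoothness for more general exosystems. On the numerical side, Lyapunov--Perron schemes \cite{JR,PR} compute non-smooth invariant manifolds one point at a time, and a Galerkin method for the invariance equation is developed and tested in \cite{Do}. We know of no earlier result that determines how many patches a given accuracy requires.

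In this paper we answer that question for $C^\infty$ data and every $q$. We work on a compact invariant set $\Omega$ of the exosystem, over which there is a continuous solution that is hyperbolic with rates $a_-,a_+$ (Definition~\ref{def:hyp}). This includes the setting of Theorem~\ref{thm:AK}, but $\Omega$ need not be small. Let $H$ be the topological entropy of the exosystem on $\Omega$, and put
\[
\chi=\frac1{a_-}+\frac1{a_+}.
\]
We prove the following for every $\delta>0$ and all small $\eps$.
\begin{enumerate}
\item Starting from an initial guess of fixed accuracy, an explicit algorithm reaches uniform error $\eps$ with at most $\eps^{-\chi H-\delta}$ patches. The approximants and the patch boundaries are polynomial, of degree independent of $\eps$. Whatever the value of $H$, the result can be stored in $\eps^{-\delta}$ real numbers and evaluated in a bounded number of operations (Theorem~\ref{thm:main}).
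\item For every exosystem there is a linear plant such that, for a dense set of $C^\infty$ maps $p$, at least $\eps^{-\chi H+\delta}$ patches are necessary. This holds for patches of arbitrary shape and for degrees as large as any fixed power of $\log(1/\eps)$. The plant can be taken SISO if $H\le\min(a_-,a_+)$ (Theorem~\ref{thm:lower}).
\end{enumerate}
Planar flows have zero entropy. By the two results, this is the exact condition on the exosystem under which convergence of arbitrarily high order holds for all smooth hyperbolic problems.

Section~\ref{sec:hyp} reduces the FBI equations to an invariance equation and establishes a covering estimate for the exosystem. Section~\ref{sec:alg} contains the algorithm and its convergence theorem, and Section~\ref{sec:lower} the lower bound. Examples follow in Section~\ref{sec:ex}.

\begin{remark}\label{rem:neutral}
The exosystem is \textit{neutrally stable} if $w=0$ is Lyapunov stable and all nearby points are Poisson stable, that is, lie in their own forward and backward limit sets. We use this only for the local regulator problem. Theorems~\ref{thm:main} and~\ref{thm:lower} do not assume it. Throughout, smooth means $C^\infty$, vectors carry the maximum norm, and $C$ denotes constants that may change from line to line.
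\end{remark}

%=====================================================
\section{Hyperbolic solutions and the entropy of the exosystem}\label{sec:hyp}
We recall the reduction in \cite{IB}. Let the plant be SISO with relative degree $r$. In normal coordinates $x=(z,\xi)\in\real^n\times\real^r$ we have $\xi=(h,L_fh,\ldots,L_f^{r-1}h)$ and $\dot z=f_0(z,\xi)$. Put
\[
\varphi=-(p,L_sp,\ldots,L_s^{r-1}p),\qquad u_e(x,w)=-\frac{L_f^rh(x)+L_s^rp(w)}{L_gL_f^{r-1}h(x)},
\]
and $F(z,w)=f_0(z,\varphi(w))$. Each solution $\phi$ of
\begin{equation}\label{eqn:inv}
\parder{\phi}{w}(w)s(w)=F(\phi(w),w)
\end{equation}
gives the solution $\pi=(\phi,\varphi)$, $\kappa(w)=u_e(\pi(w),w)$ of \eqref{eqn:fbi}.

We therefore study \eqref{eqn:inv}, for arbitrary smooth $F$ and $s$. Only neighborhoods of compact sets will matter, so after a cutoff we assume that $F$ and $s$ are globally defined and compactly supported. Let $\Phi_t$ be the flow of $s$, and let $\Lambda\ge1$ bound both $|s|$ and $\|Ds\|$. The variational equations give
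\begin{equation}\label{eqn:flow}
\|D\Phi_t\|\le e^{\Lambda|t|},\qquad \|D^j\Phi_t\|\le C_je^{j\Lambda|t|}\quad(j\ge2).
\end{equation}
Let $\Omega\subset\real^q$ be a non-empty compact set with $\Phi_t(\Omega)=\Omega$ for all $t$.

\begin{definition}\label{def:hyp}
A continuous map $\phi:\Omega\to\real^n$ is a \textit{solution} of \eqref{eqn:inv} if $z(t)=\phi(\Phi_tw)$ satisfies $\dot z=F(z,\Phi_tw)$ for each $w\in\Omega$. Let $A(w)=\parder{F}{z}(\phi(w),w)$, and let $U_w(t,t')$ be the transition matrix of $\dot\zeta=A(\Phi_tw)\zeta$. The solution is \textit{hyperbolic with rates} $a_-,a_+>0$ if there are $K\ge1$ and projections $\Pi(w)$, continuous on $\Omega$, such that $\Pi(\Phi_tw)U_w(t,t')=U_w(t,t')\Pi(\Phi_{t'}w)$ and
\begin{equation}\label{eqn:dich}
\begin{aligned}
\|U_w(t,t')\Pi(\Phi_{t'}w)\|&\le Ke^{-a_-(t-t')},&&t\ge t',\\
\|U_w(t,t')(I-\Pi(\Phi_{t'}w))\|&\le Ke^{-a_+(t'-t)},&&t\le t'.
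\end{aligned}
\end{equation}
\end{definition}

In the minimum phase case $\Pi=I$, the rate $a_+$ is arbitrary, and Theorem~\ref{thm:main} holds with $\chi=1/a_-$. The following standard argument shows that the definition covers the local regulator problem in every dimension.

\begin{proposition}\label{prop:local}
Let the exosystem be neutrally stable, let $F(0,0)=0$, and suppose that $B=\parder{F}{z}(0,0)$ has no eigenvalue with real part in $[-a_-,a_+]$. Then there are arbitrarily small compact invariant neighborhoods $\Omega$ of $0$ on which \eqref{eqn:inv} has a hyperbolic solution with rates $a_\pm$ and $\phi(0)=0$.
\end{proposition}
\begin{proof}
The spectrum of $Ds(0)$ is imaginary, since an unstable eigenvalue contradicts Lyapunov stability and a non-trivial stable manifold contradicts Poisson stability. The center manifold theorem \cite{Ca} thus gives a $C^2$ local solution with $\phi(0)=0$.

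Let $\Omega$ be the closure of the forward orbit of a small ball about $0$. It is forward invariant, and it is small by Lyapunov stability. Each of its points lies in its own forward limit set, which is an invariant subset of $\Omega$. Hence $\Omega$ is invariant.

An exponential dichotomy on $\real$ persists under uniformly small perturbations, with a uniform constant and an arbitrarily small loss in the exponent \cite[Lecture 4]{Co}. Applying this to $B+\frac12(a_--a_+)I$ and the perturbation $A(\Phi_tw)-B$ gives \eqref{eqn:dich}. The projection of a dichotomy on $\real$ is unique, which gives the invariance of $\Pi$. It also gives continuity, because $\Pi$ is bounded and every limit point of $\Pi(w')$ as $w'\to w$ is a dichotomy projection at $w$.
\end{proof}

For a compact interval $J$ put $d_J(w,w')=\max_{t\in J}|\Phi_tw-\Phi_tw'|$. Let $\cN(T,\rho)$ be the least number of sets of $d_J$-diameter at most $\rho$ that cover $\Omega$, where $J$ has length $T$. By invariance, the position of $J$ does not matter. The function $\cN$ is non-decreasing and submultiplicative in $T$, so
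\begin{equation}\label{eqn:ent}
H(\rho)=\lim_{T\to\infty}\frac{\log\cN(T,\rho)}T=\inf_{T>0}\frac{\log\cN(T,\rho)}T
\end{equation}
exists. The \textit{topological entropy} is $H=\sup_{\rho>0}H(\rho)$, and it is finite by \eqref{eqn:flow}.

We shall need covers whose diameter is exponentially small in $T$. The next lemma follows from the reparametrization argument of Yomdin \cite{Yo} and Gromov \cite{Gr}. Covers of this kind define the neutralized entropy of \cite{BR}, and Yomdin's theory is used to bound its topological version in \cite{DQ}. We include a proof of the form we use.

\begin{lemma}\label{lem:cover}
For every $\gamma>0$ there is $C$ such that $\cN(T,\eta)\le Ce^{(H+\gamma)T}\eta^{-q}$ for all $T\ge0$ and $0<\eta\le1$.
\end{lemma}
\begin{proof}
Fix an integer $\ell\ge2$, and write $C_\ell$ for constants depending only on $\ell$ and $q$. Call a $C^\ell$ map $(0,1)^q\to\real^q$ \textit{small} if its partial derivatives of orders $1,\ldots,\ell$ are bounded by $1$. We use the Yomdin--Gromov algebraic lemma \cite{Gr,Bu}, applied to the graph of a polynomial. It states that, for a polynomial map $P:\real^q\to\real^q$ of degree less than $\ell$, the set $\{v\in(0,1)^q:|P(v)|\le1\}$ is covered by the images of at most $C_\ell$ maps $\theta:(0,1)^q\to(0,1)^q$ with $\theta$ and $P\circ\theta$ small.

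Let $\psi$ be small, and let $Y:\real^q\to\real^q$ have partial derivatives of orders $1,\ldots,\ell$ bounded by $L\ge1$. We claim that $\{|Y\circ\psi|\le1\}$ is covered by the images of at most $C_\ell L^{q/\ell}$ self-maps $\theta$ of $(0,1)^q$ such that $Y\circ\psi\circ\theta$ is small and $\psi'\circ\theta$ is small for every small $\psi'$.

Indeed, the derivatives of $Y\circ\psi$ of orders $1,\ldots,\ell$ are at most $C_\ell L$. Cover $(0,1)^q$ by $C_\ell L^{q/\ell}$ open subcubes, so small that after affine rescaling to $(0,1)^q$ the derivatives of order $\ell$ are at most $1$. Each rescaled map differs from its Taylor polynomial $P$ of degree $\ell-1$ at the center by at most $C_\ell$ in the $C^\ell$ norm. The set to be covered therefore lies in $\{|P|\le1+C_\ell\}$. Apply the algebraic lemma to $P/(1+C_\ell)$. All the compositions in the claim then have derivatives bounded in terms of $\ell$ and $q$, and a last subdivision into $C_\ell$ cubes makes them small.

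Now fix $\tau\ge1$ and put $L=e^{\Lambda\tau}$. Choose $\rho\in(0,1]$ so that all the maps
\[
Y_w(v)=\rho^{-1}\big(\Phi_\tau(w+\rho v)-\Phi_\tau(w)\big)
\]
have derivatives of orders $1,\ldots,\ell$ bounded by $L$. Let $X\subset\Omega$ have $d_{[0,T]}$-diameter at most $\rho$, and pick $w_*\in X$. For $w\in X$ and $0\le i\le T/\tau$, the vectors $v_i=(\Phi_{i\tau}w-\Phi_{i\tau}w_*)/\rho$ satisfy $|v_i|\le1$ and $v_{i+1}=Y_{\Phi_{i\tau}w_*}(v_i)$. Cover $\{|v_0|\le1\}$ by $3^q$ open unit cubes and apply the claim repeatedly. This covers $X$ by at most $3^q(C_\ell L^{q/\ell})^{T/\tau}$ parametrized cubes on which all these $v_i$ are small.

Each parametrization is $qL$-Lipschitz for the metric $d_{[0,T]}$. Its image thus splits into at most $(2qL/\eta)^q$ sets of diameter at most $\eta$. Hence
\[
\cN(T,\eta)\le C\,\cN(T,\rho)\exp\Big[\Big(\frac{q\Lambda}\ell+\frac{\log C_\ell}\tau\Big)T\Big]\eta^{-q}.
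\]
Choose $\ell$, and then $\tau$, so that the coefficient of $T$ is at most $\gamma/2$. Since $\cN(T,\rho)\le Ce^{(H+\gamma/2)T}$, the lemma follows.
\end{proof}

%=====================================================
\section{Computation of the invariant manifold}\label{sec:alg}
In this section $\phi$ is a hyperbolic solution on $\Omega$ with rates $a_\pm$. We first sketch the method. The value $\phi(w)$ is a smooth function of $w$ and of the values of $\phi$ at one earlier and one later point of the same orbit. If these points are far away in time, their influence is weak. We tabulate this smooth function, together with the two flow maps, and substitute the relation into itself a fixed number of times. A patch is the set of points $w$ that use the same table entries.

Fix $0<\beta_\pm<a_\pm$. For a large parameter $k$ put
\[
t_\pm=\pm\frac{\log k}{\beta_\pm},\qquad J=[t_-,t_+],\qquad S_\pm=\Phi_{t_\pm},\qquad b=\frac{\Lambda}{\min(\beta_-,\beta_+)}.
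\]
By \eqref{eqn:flow},
\begin{equation}\label{eqn:flowk}
\|D\Phi_t\|\le k^b,\qquad\|D^j\Phi_t\|\le C_jk^{bj}\qquad(t\in J).
\end{equation}

An \textit{initial guess of accuracy} $\sigma$ consists of a polynomial map $\phi^0$ and a smooth matrix function $\Pi^0$, projection-valued near $\Omega$, such that $|\phi^0-\phi|\le\sigma$ and $\|\Pi^0-\Pi\|\le\sigma$ on $\Omega$. Such guesses exist for every $\sigma>0$: approximate $\phi$ and $\Pi$ by polynomials, and take the spectral projection of the second polynomial for its eigenvalues near $1$. The guess is kept fixed as $k\to\infty$.

Given $(w,z_-,z_+)$, consider the boundary value problem on $J$
\begin{equation}\label{eqn:bvp}
\dot z=F(z,\Phi_tw),\qquad Q^0_-\big(z(t_-)-z_-\big)=0,\qquad Q^0_+\big(z(t_+)-z_+\big)=0,
\end{equation}
where $Q^0_-=\Pi^0(S_-w)$ and $Q_+^0=I-\Pi^0(S_+w)$. For $w_*\in\Omega$ define the open convex set
\[
V(w_*)=\{(w,z_-,z_+):|w-w_*|<k^{-b-1/2},\ |z_\pm-\phi(S_\pm w_*)|<5\sigma\},
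\]
and let $V$ be the union of these sets.

\begin{lemma}\label{lem:bvp}
There is $\sigma>0$, depending only on $K$, $a_\pm$, $\beta_\pm$ and the $C^2$ norm of $F$, with the following property. For any initial guess of accuracy $\sigma$, all large $k$ and all $(w,z_-,z_+)\in V$, problem \eqref{eqn:bvp} has exactly one solution with $|z(t)-\phi^0(\Phi_tw)|\le14K\sigma$ on $J$. The map $G(w,z_-,z_+)=z(0)$ is smooth on $V$ and satisfies
\begin{equation}\label{eqn:G}
\|D^jG\|\le C_jk^{bj},\qquad\Big\|\parder{G}{z_\pm}\Big\|\le\frac{4K}k,
\end{equation}
with $C_j$ independent of $k$. Moreover,
\begin{equation}\label{eqn:fix}
\phi(w)=G\big(w,\phi(S_-w),\phi(S_+w)\big)\qquad(w\in\Omega).
\end{equation}
\end{lemma}
\begin{proof}
We choose $\sigma$ small first, and then $k$ large. Let $(w,z_-,z_+)\in V(w_*)$, so that $|\Phi_tw-\Phi_tw_*|\le k^{-1/2}$ on $J$. Put $z_*(t)=\phi(\Phi_tw_*)$, $\zeta=z-z_*$ and $\zeta_\pm=z_\pm-z_*(t_\pm)$. The differential equation becomes $\dot\zeta=A(\Phi_tw_*)\zeta+Z(t,\zeta,w)$, where
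\[
Z=F(z_*+\zeta,\Phi_tw)-F(z_*,\Phi_tw_*)-A(\Phi_tw_*)\zeta.
\]
For $|\zeta|\le16K\sigma$ we have $Z=O(\sigma^2+k^{-1/2})$ and $\partial Z/\partial\zeta=O(\sigma+k^{-1/2})$.

Let $Q_-=\Pi(S_-w_*)$, $Q_+=I-\Pi(S_+w_*)$ and $E_\pm=Q_\pm-Q_\pm^0$. Then $\|E_\pm\|\le2\sigma<1$, so $Q_\pm$ is injective on the range of $Q^0_\pm$. Thus $Q^0_\pm v=0$ is equivalent to $Q_\pm Q_\pm^0v=0$, that is, to $Q_\pm v=Q_\pm E_\pm v$. Write $U=U_{w_*}$. By variation of constants, \eqref{eqn:bvp} is equivalent to $\zeta=\cT\zeta$, where
\[
(\cT\zeta)(t)=\sum_\pm U(t,t_\pm)Q_\pm\big[\zeta_\pm+E_\pm(\zeta(t_\pm)-\zeta_\pm)\big]+\int_J\Gamma(t,t')Z(t',\zeta(t'),w)\,dt'.
\]
Here $\Gamma(t,t')$ equals $U(t,t')\Pi(\Phi_{t'}w_*)$ for $t\ge t'$ and $-U(t,t')(I-\Pi(\Phi_{t'}w_*))$ for $t<t'$.

On the ball $\|\zeta\|_\infty\le16K\sigma$ of $C(J,\real^n)$, \eqref{eqn:dich} gives
\[
\|\cT\zeta\|_\infty\le10K\sigma+O(\sigma^2+k^{-1/2})\le12K\sigma.
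\]
Introduce also the norms $\|\zeta\|_\pm=\max_Je^{\beta_\pm|t-t_\pm|}|\zeta(t)|$. In each of the three norms, \eqref{eqn:dich} gives on the same ball
\[
\|D_\zeta\cT\|\le4K\sigma+\Big(\frac K{a_--\beta_-}+\frac K{a_+-\beta_+}\Big)O(\sigma+k^{-1/2})\le\frac12.
\]
So $\cT$ has a unique fixed point in the ball, and its norm is at most $12K\sigma$. Since $|z_*(t)-\phi^0(\Phi_tw)|\le2\sigma$, the existence and uniqueness statement follows. In particular $G$ does not depend on the choice of $w_*$. When $w=w_*$ and $\zeta_\pm=0$ the fixed point is $0$, which is \eqref{eqn:fix}.

By \eqref{eqn:flowk}, each derivative of $\cT$ with respect to $(\zeta,k^bw,z_-,z_+)$ is bounded in the supremum norm, uniformly in $k$ and $w_*$. Also $\|(I-D_\zeta\cT)^{-1}\|\le2$. Implicit differentiation gives smoothness and the first bound in \eqref{eqn:G}. Finally,
\[
\parder{\zeta}{z_\pm}=(I-D_\zeta\cT)^{-1}\,U(\cdot,t_\pm)Q_\pm(I-E_\pm)
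\]
has norm at most $4K$ with respect to $\|\cdot\|_\pm$. Evaluating at $t=0$, where the weight equals $k$, gives the second bound.
\end{proof}

We can now state the algorithm. Its parameters are $k$ and a depth $m\ge1$.
\begin{enumerate}
\item Take an initial guess as in Lemma~\ref{lem:bvp}. Set $\eta=k^{-b-1}$ and $N=\lceil(b+1)(m+1)\rceil$.

\item Divide $\real^q$ and $\real^{q+2n}$ into half-open cubes of side $\eta$. Keep those that meet, respectively,
\[
\Omega_\eta=\{w:\dist(w,\Omega)\le\eta\},\qquad W=\{(w,z_-,z_+):w\in\Omega_\eta,\ |z_\pm-\phi^0(S_\pm w)|\le3\sigma\}.
\]

\item In each cube kept, compute $S_\pm$, respectively $G$, with error at most $k^{-N-1}$ on an equally spaced grid with $N+1$ nodes per direction. Interpolate these values by polynomials of degree $N$ in each variable. Call the resulting piecewise polynomial maps $\hat S_\pm$ and $\hat G$.

\item Put $\hat\phi^0=\phi^0$ and
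\begin{equation}\label{eqn:rec}
\hat\phi^{j+1}(w)=\hat G\big(w,\hat\phi^j(\hat S_-w),\hat\phi^j(\hat S_+w)\big).
\end{equation}
The approximation is $\tilde\phi=\hat\phi^m$.
\end{enumerate}

\begin{remark}
\begin{enumerate}
\item Step 3 is meaningful for large $k$. If a cube meets $W$, there is $w_*\in\Omega$ such that $|w-w_*|\le2\eta$ and $|z_\pm-\phi(S_\pm w_*)|\le4\sigma+O(1/k)$ on its closure. The closure therefore lies in $V(w_*)$.
\item In the setting of Proposition~\ref{prop:local}, after shrinking $\Omega$, one may take $\phi^0=0$ and let $\Pi^0$ be the stable spectral projection of $B$.
\item Composing interpolated flow maps is the idea of the phase flow method of Ying and Cand\`es \cite{YC}. Passing boundary data between overlapping intervals is the idea of the Schwarz alternating method. Here the intervals grow with $k$ while their number stays fixed, and this keeps the degree bounded.
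\end{enumerate}
\end{remark}

The following is our main theorem.

\begin{theorem}\label{thm:main}
Let $F$ and $s$ be smooth, let $\Omega\subset\real^q$ be a compact invariant set with entropy $H$, and let $\phi$ be a hyperbolic solution of \eqref{eqn:inv} on $\Omega$ with rates $a_\pm$. For every $\delta>0$ there are $\beta_\pm$, $m$, an initial guess and an integer $D$ with the following property. For all small $\eps>0$ and a suitable $k$, the algorithm produces $\tilde\phi:\Omega\to\real^n$ such that:
\begin{enumerate}
\item[(i)] $\sup_\Omega|\tilde\phi-\phi|\le\eps$.
\item[(ii)] $\Omega$ is partitioned into at most $\eps^{-\chi H-\delta}$ patches, on each of which $\tilde\phi$ is a polynomial of degree at most $D$. Each patch is defined in $\Omega$ by at most $D$ polynomial inequalities of degree at most $D$.
\item[(iii)] The tables of Step 3 hold at most $\eps^{-\delta}$ real numbers. They are obtained from at most $\eps^{-\delta}$ initial and boundary value problems on intervals of length $O(\log(1/\eps))$, solved to an accuracy that is a fixed power of $\eps$. Evaluating $\tilde\phi(w)$ takes at most $D$ arithmetic operations, integer parts and table look-ups.
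\end{enumerate}
\end{theorem}
\begin{proof}
For the moment fix any $\beta_\pm$ and $m$, and let $k$ be large. Constants may depend on $m$, but not on $k$ or $w$.

We begin with the exact recursion $\phi^{j+1}(w)=G(w,\phi^j(S_-w),\phi^j(S_+w))$ on $\Omega$. For $k\ge8K$, induction using \eqref{eqn:G} and \eqref{eqn:fix} shows that its arguments lie in $V(w)$ and that
\begin{equation}\label{eqn:exact}
\sup_\Omega|\phi^j-\phi|\le\sigma(8K/k)^j.
\end{equation}

The interpolation in Step 3 reproduces polynomials of total degree $N$, and its operator norm depends only on $N$ and the dimension. By Taylor's theorem, \eqref{eqn:flowk} and \eqref{eqn:G}, on the cubes kept we have
\begin{equation}\label{eqn:interp}
|\hat S_\pm-S_\pm|,\ |\hat G-G|\le C(\eta k^b)^{N+1}+Ck^{-N-1}\le Ck^{-N-1}.
\end{equation}

To compare the two recursions, fix $w\in\Omega$ and let $\alpha$ run over the words of length $|\alpha|\le m$ in the symbols $-,+$. Define $w_\emptyset=w$, $w_{\alpha\pm}=S_\pm w_\alpha$, and
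\[
z_\alpha=\phi^0(w_\alpha)\quad(|\alpha|=m),\qquad z_\alpha=G(w_\alpha,z_{\alpha-},z_{\alpha+})\quad(|\alpha|<m).
\]
Define $\hat w_\alpha$ and $\hat z_\alpha$ in the same way from $\hat S_\pm$ and $\hat G$. Then $z_\alpha=\phi^{m-|\alpha|}(w_\alpha)$ and $\hat z_\emptyset=\tilde\phi(w)$. As long as $\hat w_\alpha\in\Omega_\eta$ and $(\hat w_\alpha,\hat z_{\alpha-},\hat z_{\alpha+})\in W\cap V(w_\alpha)$, we have
\begin{align*}
|\hat w_{\alpha\pm}-w_{\alpha\pm}|&\le k^b|\hat w_\alpha-w_\alpha|+Ck^{-N-1},\\
|\hat z_\alpha-z_\alpha|&\le Ck^b|\hat w_\alpha-w_\alpha|+\max_\pm|\hat z_{\alpha\pm}-z_{\alpha\pm}|+Ck^{-N-1}.
\end{align*}
Induction on increasing length gives $|\hat w_\alpha-w_\alpha|\le Ck^{b(m-1)-N-1}$. Induction on decreasing length then gives $|\hat z_\alpha-z_\alpha|\le Ck^{bm-N-1}$. By the choice of $N$,
\begin{equation}\label{eqn:hat}
|\hat w_\alpha-w_\alpha|+|\hat z_\alpha-z_\alpha|\le Ck^{-m}\eta.
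\end{equation}
At each stage of these inductions the required inclusions follow from the bounds already obtained. Indeed, $|\hat w_\alpha-w_\alpha|\le\eta$, and by \eqref{eqn:exact} the point $\hat z_{\alpha\pm}$ is within $\sigma+o(1)$ of $\phi(w_{\alpha\pm})$ and within $2\sigma+o(1)$ of $\phi^0(S_\pm\hat w_\alpha)$. Thus $\tilde\phi$ is defined on $\Omega$, and
\begin{equation}\label{eqn:err}
\sup_\Omega|\tilde\phi-\phi|\le C_0k^{-m}.
\end{equation}

We turn to the patches. The \textit{itinerary} of $w\in\Omega$ is the list of the cubes containing $\hat w_\alpha$ and $(\hat w_\alpha,\hat z_{\alpha-},\hat z_{\alpha+})$ for $|\alpha|<m$. A patch is a non-empty set of all points with a given itinerary. Given an itinerary, run the recursion using at each stage the polynomial of the prescribed cube. Each $\hat w_\alpha$ and $\hat z_\alpha$ becomes a polynomial in $w$, of degree bounded in terms of $m,N,q,n$ and $\deg\phi^0$. By induction along the order of computation, $w$ has this itinerary if and only if these polynomials take their values in the prescribed cubes. This describes the patch by a bounded number of inequalities of bounded degree.

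To count patches, let $w,w'\in\Omega$ satisfy $d_{[mt_-,mt_+]}(w,w')\le\eta k^{-b}$. Each $w_\alpha$ equals $\Phi_tw$ for a time $t\in[mt_-,mt_+]$ determined by $\alpha$, so $|w_\alpha-w'_\alpha|\le\eta k^{-b}$. Induction on decreasing length, using \eqref{eqn:G} on $V(w_\alpha)$, gives $|z_\alpha-z'_\alpha|\le C\eta$. By \eqref{eqn:hat}, the computed quantities for $w$ and $w'$ also differ by at most $C\eta$. The cubes have side $\eta$ and an itinerary has a bounded number of entries. Hence only a bounded number of itineraries occur on a set of $d_{[mt_-,mt_+]}$-diameter $\eta k^{-b}$. Put $\chi'=1/\beta_-+1/\beta_+$. By Lemma~\ref{lem:cover} with $\gamma=1/(m\chi')$, the number of patches is at most
\begin{equation}\label{eqn:count}
C\,\cN\big(m\chi'\log k,\,k^{-2b-1}\big)\le Ck^{m\chi'H+1+q(2b+1)}.
\end{equation}

The sets $\Omega_\eta$ and $W$ are bounded uniformly in $k$, so Step 3 uses at most $Ck^{(b+1)(q+2n)}$ nodes. Evaluating $\tilde\phi$ requires $3(2^m-1)$ evaluations of tables and $2^m$ of $\phi^0$.

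Finally, choose $\beta_\pm$ so that $\chi'H\le\chi H+\delta/2$. This fixes $b$, $\sigma$ and
\[
c=\max\{1+q(2b+1),\,(b+1)(q+2n)\},
\]
none of which depends on $m$. Fix an initial guess, choose $m>2c/\delta$, and set $k=(C_0/\eps)^{1/m}$. Then \eqref{eqn:err} is (i). There are at most $C\eps^{-\chi'H-c/m}$ patches and $C\eps^{-c/m}$ nodes, which gives (ii) and (iii) for small $\eps$.
\end{proof}

\begin{remark}\label{rem:compare}
Suppose that $\|D\Phi_t\|\le Ce^{\lambda|t|}$ on $\Omega$ with $\lambda>0$, and let $a=\min(a_-,a_+)$. The spectral gap condition of \cite{HPS} provides smoothness only of order below $a/\lambda$. The resulting estimate for a uniform grid has exponent no better than $q\lambda/a$. Our exponent is strictly smaller. An ergodic measure of positive entropy has a zero Lyapunov exponent along the flow, so either its positive or its negative exponents number at most $\lfloor(q-1)/2\rfloor$. Ruelle's inequality \cite{Ru} for $\Phi_{\pm1}$ and the variational principle give
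\[
H\le\Big\lfloor\frac{q-1}2\Big\rfloor\lambda,\qquad\text{and so}\qquad\chi H\le\frac{(q-1)\lambda}a.
\]
In particular $H=0$ when $q=2$.
\end{remark}

The jumps of $\tilde\phi$ between patches do no harm in closed loop.

\begin{corollary}\label{cor:track}
Let \eqref{eqn:sys} be a smooth SISO system with a well-defined relative degree, hyperbolic zero dynamics and a neutrally stable exosystem. Let the gain $K_0$ stabilize the linearized plant. In normal coordinates put $\tilde\pi=(\tilde\phi,\varphi)$ and
\[
u=u_e(\tilde\pi(w),w)+K_0(x-\tilde\pi(w)).
\]
Then $\limsup_{t\to\infty}|y(t)|\le C\eps$ for all small $\eps$ and all initial conditions in a neighborhood of the origin independent of $\eps$.
\end{corollary}
\begin{proof}
Proposition~\ref{prop:local} and Theorem~\ref{thm:main} provide $\tilde\phi$. It is a Borel function of $w$ alone, so the closed loop has unique Carath\'eodory solutions. With $e=x-\pi(w)$ we have $u=\kappa(w)+K_0e+O(\eps)$. By \eqref{eqn:fbi},
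\[
\dot e=A_0e+O\big((|e|+|w|)|e|\big)+O(\eps),
\]
where $A_0$ is Hurwitz. Since $w$ stays small, a quadratic Lyapunov function for $A_0$ gives $\limsup|e|\le C\eps$. Now use $y=h(x)-h(\pi(w))$.
\end{proof}

%=====================================================
\section{Optimality of the number of patches}\label{sec:lower}
Given $a_\pm>0$ and an integer $\nu\ge1$, consider the controllable linear plant
\begin{equation}\label{eqn:lin}
\dot z_-=-a_-z_--\xi,\qquad\dot z_+=a_+z_+-\xi,\qquad\dot\xi=u,\qquad y=\xi+p(w),
\end{equation}
with $z_\pm,\xi,u,y\in\real^\nu$. Setting $y=0$ gives $\dot z_\pm=\pm a_\pm z_\pm+p(w)$. The corresponding equation \eqref{eqn:inv} has the unique continuous solution $\phi=(\phi_-,\phi_+)$ on $\Omega$ given by
\begin{equation}\label{eqn:int}
\phi_\pm(w)=\mp\int_0^\infty e^{-a_\pm t}p(\Phi_{\pm t}w)\,dt.
\end{equation}
It is hyperbolic with rates $a_\pm$.

\begin{theorem}\label{thm:lower}
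Let $s$ be smooth, let $\Omega$ be a compact invariant set with entropy $H$, and let $\nu\min(a_-,a_+)\ge H$. For a dense set of $p\in C^\infty(\real^q,\real^\nu)$, the solution \eqref{eqn:int} has the following property. Given $\delta,\mu>0$, for all sufficiently small $\eps$, any polynomial maps $P_1,\ldots,P_M$ of degree at most $(\log(1/\eps))^\mu$ with
\[
\min_{1\le i\le M}|\phi(w)-P_i(w)|\le\eps\qquad\text{for all }w\in\Omega
\]
satisfy $M\ge\eps^{-\chi H+\delta}$.
\end{theorem}

Adding a constant to $p$ adds a constant to $\phi$, so we may also require $p(0)=0$. Near a neutrally stable equilibrium, the rate $\lambda$ of Remark~\ref{rem:compare} can be made arbitrarily small by shrinking $\Omega$, because $Ds(0)$ has imaginary spectrum. There $\nu=1$ suffices.

The proof chooses $p$ at random, a familiar device in the study of Weierstrass-type graphs \cite{Hu}. Its second step describes an orbit by pointers to earlier orbit segments, as in Lempel--Ziv coding \cite{ZL}.

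\begin{proof}
Let $\psi\ge0$ be smooth, equal to $1$ on $[-1,1]^q$ and supported in $(-2,2)^q$. For a smooth $p_0$ and $\theta>0$ put
\[
p(w)=p_0(w)+\theta\sum_{j\ge1}2^{-j^2}\sum_{l\in\mathbb Z^q}\omega_{j,l}\,\psi(2^jw-l),
\]
where the $\omega_{j,l}$ are independent and uniform on $[-1,1]^\nu$. The series and all its derivatives converge uniformly, with non-random bounds. Since $p_0$ and $\theta$ are arbitrary, it suffices to prove that the property holds almost surely.

Fix $\gamma>0$ and choose $\rho>0$ with $H(2\rho)\ge H-\gamma$. For a large integer $L$ set
\[
\eps=e^{-L},\quad T_\pm=\frac L{a_\pm},\quad T=\chi L,\quad j=\lfloor L^{1/3}\rfloor,\quad\eta=3\cdot2^{-j},\quad R=\big\lceil e^{L^{1/4}}\big\rceil.
\]
Let $E\subset\Omega$ be a maximal set whose points are at mutual $d_{[-T_-,T_+]}$-distance greater than $\rho$. It is finite, and by \eqref{eqn:ent}
\begin{equation}\label{eqn:E}
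\#E\ge\cN(T,2\rho)\ge e^{(H-\gamma)T}.
\end{equation}
Let $X_\pm(w)$ be \eqref{eqn:int} with the integral restricted to $[0,T_\pm]$. Then $|X_\pm-\phi_\pm|\le C\eps$ on $\Omega$.

For $(w_1,\ldots,w_R)\in E^R$ define
\[
O_i^-=\bigcup_{i'<i}\Phi_{[-T_-,T_+]}(w_{i'}),\qquad O_i^+=O_i^-\cup\Phi_{[-T_-,0]}(w_i).
\]
Let $t_i^\pm$ be the first $t\in[0,T_\pm]$ with $\dist(\Phi_{\pm t}w_i,O_i^\pm)\ge\eta$, and let $t_i^\pm=T_\pm$ if there is none. The distance to the empty set is infinite. The number $\Delta_i=T-t_i^--t_i^+$ depends only on $w_1,\ldots,w_i$. All terms $o(L)$ below are non-random and uniform in $i$ and in the tuple.

\medskip
\noindent\textit{Step 1. For a fixed $C_1$ and any vectors $v_i^\pm\in\real^\nu$,}
\begin{equation}\label{eqn:prob}
\mathbb P\big(|X_\pm(w_i)-v_i^\pm|\le C_1\eps\text{ for all $i$ and both signs}\big)\le\prod_{i=1}^Re^{-H\Delta_i+o(L)}.
\end{equation}
Order the variables as $X_-(w_1),X_+(w_1),X_-(w_2),\ldots$. Those preceding $X_\pm(w_i)$ depend only on the restriction of $p$ to $O_i^\pm$.

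Suppose that $t=t_i^\pm\le T_\pm-1$, and choose $l\in\mathbb Z^q$ with $|2^j\Phi_{\pm t}w_i-l|\le1/2$. The function $\psi(2^j\cdot-l)$ vanishes on $O_i^\pm$, so the preceding variables do not involve $\omega_{j,l}$. It equals $1$ at $\Phi_{\pm t'}w_i$ for $t\le t'\le t+2^{-j-1}/\Lambda$. Since $\psi\ge0$, the coefficient of $\omega_{j,l}$ in $X_\pm(w_i)$ is a scalar of modulus at least $C^{-1}2^{-j^2-j}e^{-a_\pm t}$. Conditionally on all the other random coefficients, the event $|X_\pm(w_i)-v_i^\pm|\le C_1\eps$ therefore has probability at most
\[
\big(C2^{j^2+j}e^{-a_\pm(T_\pm-t)}\big)^\nu\le e^{-H(T_\pm-t)+o(L)}.
\]
If $t>T_\pm-1$, the last bound holds trivially. Removing the events one at a time, from last to first, proves \eqref{eqn:prob}.

\medskip
\noindent\textit{Step 2. For fixed $w_1,\ldots,w_{i-1}$,}
\begin{equation}\label{eqn:sum}
\sum_{w_i\in E}e^{-H\Delta_i}\le e^{\gamma T+o(L)}.
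\end{equation}
Fix integers $0\le u_\pm\le T_\pm$. We count the points $w_i\in E$ with $\lfloor t_i^\pm\rfloor=u_\pm$ by assigning a code to each. Define $\tau$ by $e^{\Lambda\tau}\eta=\rho/8$, so that $\tau$ is of order $L^{1/3}$.

For each sign and each integer $d\ge0$ with $d\tau<u_\pm$, the point $\Phi_{\pm d\tau}w_i$ is within $\eta$ of some $\Phi_tw_{i'}\in O_i^\pm$. Here either $i'<i$ and $t\in[-T_-,T_+]$, or the sign is $+$, $i'=i$ and $t\in[-T_-,0]$. Round $t$ toward zero to a multiple $\bar t$ of $\rho/(8\Lambda)$. By \eqref{eqn:flow} and $|s|\le\Lambda$,
\begin{equation}\label{eqn:ptr}
|\Phi_{\pm d\tau+t'}w_i-\Phi_{\bar t+t'}w_{i'}|\le\rho/4\qquad(|t'|\le\tau).
\end{equation}
The first part of the code is the list of the pairs $(i',\bar t)$. The number of possible lists is at most
\[
(CRT)^{T/\tau+2}=\exp O(L^{11/12})=e^{o(L)}.
\]
For each of the intervals $[-T_-,-u_-]$, $[0,\tau]$ and $[u_+,T_+]$, fix a minimal cover of $\Omega$ by sets of diameter at most $\rho/2$ in the corresponding metric. The second part of the code names a member of each cover containing $w_i$. It takes at most $Ce^{(H+\gamma)(T-u_--u_++\tau)}$ values.

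Suppose that two points have the same code. Their pairs with the sign $-$ refer to fixed orbits, so by \eqref{eqn:ptr} and the first two covers their orbits are within $\rho/2$ of each other on $[-T_-,\tau]$. Consider next an interval $[d\tau,(d+1)\tau]$ with $0\le d\tau<u_+$. If its pair has $i'<i$, the two orbits are within $\rho/2$ there by \eqref{eqn:ptr}. If $i'=i$, each orbit is within $\rho/4$ of its own segment over $[\bar t,\bar t+\tau]\subset[-T_-,\tau]$, so the two orbits are within $\rho$. Together with the third cover, this bounds their distance by $\rho$ on $[-T_-,T_+]$. By the definition of $E$ the two points coincide.

Thus there are at most $e^{(H+\gamma)(T-u_--u_+)+o(L)}$ such points, and each has $\Delta_i\ge T-u_--u_+-2$. Summing over the $O(L^2)$ pairs $(u_-,u_+)$ proves \eqref{eqn:sum}.

\medskip
\noindent\textit{Step 3.} Call a tuple in $E^R$ \textit{fitted} if one polynomial map of degree at most $e^{L^{1/5}}$ is within $\eps$ of $\phi$ at all of its points. For a given tuple, the value vectors of these polynomials form a non-random subspace of $\real^{2\nu R}$, of dimension at most
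\[
d_0=2\nu\big(1+e^{L^{1/5}}\big)^q=o(R).
\]
As $\phi$ has a non-random bound, the value vector of a fitting polynomial lies in a ball of fixed radius in this subspace. That ball has an $\eps$-net in the maximum norm with at most $(C/\eps)^{d_0}=e^{R\,o(L)}$ elements. Applying \eqref{eqn:prob} to each element shows that the tuple is fitted with probability at most $e^{R\,o(L)}\prod_ie^{-H\Delta_i}$.

Sum this over $w_R$, then over $w_{R-1}$, and so on. By \eqref{eqn:sum}, the expected number of fitted tuples is at most $e^{R(\gamma T+o(L))}$. By Markov's inequality and the Borel--Cantelli lemma, almost surely there are at most $e^{2\gamma RT}$ fitted tuples for all large $L$.

A polynomial of the allowed degree that is within $\eps$ of $\phi$ on $E'\subset E$ produces $(\#E')^R$ fitted tuples, so $\#E'\le e^{2\gamma T}$. By \eqref{eqn:E}, at least $e^{(H-3\gamma)\chi L}$ such polynomials are needed to approximate $\phi$ on $E$. Almost surely this holds for every rational $\gamma>0$ and all large $L$. For a general small $\eps$, take $L=\lfloor\log(1/\eps)\rfloor$ and note that $(L+1)^\mu\le e^{L^{1/5}}$ for large $L$.
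\end{proof}

\begin{corollary}\label{cor:iff}
For a smooth exosystem with a compact invariant set $\Omega$, the following are equivalent.
\begin{enumerate}
\item[(a)] $H=0$.
\item[(b)] For every $n$, every smooth $F$, every hyperbolic solution $\phi$ on $\Omega$ and every $\mu>0$, there is a degree $D$ such that piecewise polynomials of degree $D$ with at most $M$ patches approximate $\phi$ uniformly with error $O(M^{-\mu})$.
\end{enumerate}
\end{corollary}
\begin{proof}
If $H=0$, apply Theorem~\ref{thm:main} with $\delta=1/\mu$. If $H>0$, Theorem~\ref{thm:lower} rules out every $\mu>1/(\chi H)$ for the plant \eqref{eqn:lin} and a suitable $p$.
\end{proof}

%=====================================================
\section{Examples}\label{sec:ex}
Each of the following examples lies outside the scope of Theorem~\ref{thm:AK}.

\begin{example}
In \cite{AK}, a cart carrying an inverted pendulum tracks one Duffing oscillator. The plant has a controllable linearization, relative degree two and hyperbolic zero dynamics. Let it track instead the sum $v_1+\cdots+v_d$, where
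\[
\ddot v_i=-c_iv_i-v_i^3,\qquad c_i>0,\quad i=1,\ldots,d.
\]
Here $q=2d$. All orbits are quasi-periodic and the exosystem is neutrally stable. It is a product of planar flows, so $H=0$. By Theorem~\ref{thm:main} and Corollary~\ref{cor:track}, for every $d$ and $\mu$ there is a degree for which $M$ patches give an asymptotic tracking error $O(M^{-\mu})$ near the origin.
\end{example}

\begin{example}
High order convergence does not require a smooth solution. Take
\[
\dot z=-az+w_1,\qquad\dot w_1=w_2,\qquad\dot w_2=-w_1+w_1^3,
\]
with $0<a<\sqrt2$. The set $\Omega=\{w:\sqrt2|w_2|\le1-w_1^2\}$ is the closure of the whole family of periodic orbits about the origin. The solution $\phi(w)=\int_0^\infty e^{-at}(\Phi_{-t}w)_1\,dt$ is hyperbolic on $\Omega$. Along the boundary orbit $w_1(t)=\tanh(t/\sqrt2)$ we have, for $t\ge0$,
\[
\phi(1,0)-\phi(w(t))=\int_{-\infty}^te^{-a(t-t')}\big(1-w_1(t')\big)\,dt'\ge\frac{e^{-at}}a,
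\]
while $|w(t)-(1,0)|\le Ce^{-\sqrt2t}$. So $\phi$ is not H\"older continuous with any exponent above $a/\sqrt2$. Nevertheless $H=0$, and the algorithm achieves any prescribed order on all of $\Omega$.
\end{example}

\begin{example}
Neutral stability does not force $H=0$. Herman \cite{He} constructed a smooth minimal diffeomorphism of a closed manifold with positive entropy. Embed its suspension in some $\real^q$, and lift the suspension flow to the normal bundle by parallel transport.

Every point is Poisson stable for the lifted flow. To see this, lift to the orthonormal normal frames. A minimal set there projects onto the base, so its translates under the orthogonal group fill the frame bundle. Their images show that the normal bundle is also a union of minimal sets.

The length of normal vectors is conserved. Multiplying the field by a cutoff function of this length gives a compactly supported field on $\real^q$ with positive entropy and only Poisson stable points. Place rescaled copies in disjoint balls shrinking to $0$, slowed down enough that their sum $s$ is smooth. This exosystem is neutrally stable, and $H>0$ on every compact invariant neighborhood of $0$. On each sufficiently small one, Theorems~\ref{thm:main} and~\ref{thm:lower} show that the supremum of the attainable orders for the SISO plant \eqref{eqn:lin} is exactly $1/(\chi H)$, for a dense set of smooth $p$.
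\end{example}

%=====================================================
\section{Conclusion}
We have given a convergent patchy method for the FBI equations with smooth data, hyperbolic zero dynamics and an exosystem of any dimension on a compact invariant set. For each such exosystem, the worst-case exponent of the number of patches is $H(1/a_-+1/a_+)$, and the method comes within any $\delta>0$ of it. The results are asymptotic. The degree $D$ grows quickly as $\delta\to0$, and we have not tested the method numerically. The upper bound covers analytic data, but the lower bound uses a map $p$ that is only $C^\infty$. Whether the same exponent is forced for every analytic exosystem when $p$ must be analytic is left open.

\end{document}
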